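\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eop}{\hfill\rule{.1in}{.1in}\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Mismatched Formations Need Not Be\\ Infinitesimally Rigid to Rotate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An undirected formation is {\em mismatched} if neighboring agents aim at different values of the distance between them. Under the standard gradient law, a generic small mismatch is known to drive an infinitesimally rigid formation into a uniform rotation in the plane, or a screw motion in space. The known proofs rest on exponential stability of the target shape. This paper shows that the phenomenon does not. Suppose that no agent is {\em flat}, meaning that the directions from each agent to its neighbors span the ambient space. If the agents' errors are independent and uniform on a common symmetric interval, then with probability at least $1-C\delta$, every trajectory which stays within relative distance $\delta$ of the target shape converges exponentially fast to such a motion. No rigidity is assumed, and $C$ depends only on the number of agents and on how far they are from being flat. If the target is also rigid, of any order $q$, then errors of small size $\epsilon$ in a generic direction make every trajectory starting near the target converge. The distortion is $O(\epsilon^{1/(2q-1)})$, the rate is at least of order $\epsilon^{(2q-2)/(2q-1)}$, and for $q>1$ both exponents are shown to be attained. Neither genericity nor the hypothesis on flat agents can be omitted. In particular, for an open set of error directions, a rigid line of four agents can undulate forever while it travels off to infinity.
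\end{abstract}

\section{Introduction}

A group of mobile agents can hold a prescribed shape by regulating the distances between selected pairs of its members. In an undirected formation both agents of each pair take part in this task, usually by means of the gradient law of \cite{krick}. Since each agent has its own sensor, the two never aim at exactly the same distance.

The effect of this mismatch was determined for triangles in \cite{robust} and for infinitesimally rigid planar formations in \cite{mou}. The shape settles at a slightly distorted value and, generically, the formation then rotates forever about a fixed point. In space the rotation becomes a screw motion \cite{sun}. The most general result of this kind that we know of is Proposition 1 of \cite{marina}, which covers laws based on distances, bearings, displacements and angles. All of these results require the target shape to be exponentially stable in the absence of mismatch. For the gradient law this requirement is infinitesimal rigidity. For flexible formations it is known that arbitrarily small mismatches can select particular shapes or destabilize them \cite{flex3,flex}.

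Is it infinitesimal rigidity that makes a mismatched formation settle into a rotation, or is it merely the fact that the formation stays close to one shape? The two are not the same. A regular hexagon whose sides and long diagonals are controlled is rigid, but not infinitesimally rigid. Small mismatches keep such a formation near its target. However, the linearized shape dynamics have zero eigenvalues, of which there can in general be any number, and a mismatch destroys the gradient structure. Thus nothing seems to prevent the shape from oscillating forever at a small amplitude.

The purpose of this paper is to show that such oscillations are exceptional, provided no agent is flat. In the plane, this proviso means that no agent has all of its edges on one line. For independent, uniformly distributed errors, the probability that some trajectory stays within $\delta$ of the target shape without converging to a uniform rotation, or to a screw motion in space, is $O(\delta)$. The bound does not involve the rigidity matrix or the size of the errors. If the target is rigid, then a small mismatch in a generic direction makes all nearby trajectories converge exponentially fast, at a rate determined by the order of rigidity. In this sense the mismatch supplies the exponential convergence which the unperturbed formation lacks.

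The reason is as follows. Near the target, the mismatch acts as a constant force, which is a gradient, plus a remainder which is not. For most constant forces the potential is much stiffer than the remainder at every point where that force is balanced, however degenerate the target may be. This is a quantitative Sard theorem of the type introduced by Yomdin \cite{yomdin}; see \cite{dil} for the qualitative theory of generic linear perturbations. Stiffness makes the equilibria hyperbolic, but it does not by itself exclude cycles running between them. We exclude these by choosing a Lyapunov function which depends on the limit set under study. That step is a quantitative variant of the familiar principle that a Lyapunov function with few critical values is constant on limit sets \cite{benaim}.

\subsection{Organization}

In \S\ref{GR} we recall what is needed from rigidity theory. The model and two examples are introduced in \S\ref{uf}, and an equation for the shape alone is derived in \S\ref{shape}. In \S\ref{tilt} we prove a convergence criterion for perturbed gradient systems and estimate how often it fails.

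These tools are applied in \S\ref{anal}. Theorem \ref{T1} is the probability estimate just described. Theorem \ref{T2} treats rigid targets of arbitrary order. Theorem \ref{T3} shows that oscillations do occur when agents are flat or the mismatch is not generic.

\subsection{Graph Rigidity}\label{GR}

Throughout, $s\in\{2,3\}$ is the dimension of the ambient space, a prime denotes transposition, and $\mathbb{G}$ is a simple graph with $n\geq 3$ vertices and $m$ edges. Edge $k$ is given a head $i_k$ and a tail $j_k$, and $\scr{N}_i$ is the set of neighbors of vertex $i$. A {\em formation} $\{\mathbb{G},x\}$ assigns to each vertex a point $x_i\in\R^s$. The group $\mathfrak{G}=SE(s)$ acts on the multi-point $x\in\R^{sn}$. The tangent space $\scr{T}(x)$ of the orbit $\mathfrak{G}x$ consists of the vectors with components $v+\Omega x_i$, where $v\in\R^s$ and $\Omega$ is skew symmetric. The pair $\zeta=(v,\Omega)$ is called a {\em twist}.

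Fix a {\em target} $\{\mathbb{G},y\}$ whose points do not all coincide. We choose the origin and the unit of length so that $\sum_iy_i=0$ and $\|y\|=1$. Let $\phi:\R^{sn}\to\R^m$ have components $\|x_{i_k}-x_{j_k}\|^2$, let $R=\frac12D\phi(y)$ be the rigidity matrix, and set
$$V(x)=\tfrac14\|\phi(x)-\phi(y)\|^2,\qquad \scr{S}=\scr{T}(y)^{\perp},\qquad \scr{K}=\scr{S}\cap\ker R.$$
We identify $\scr{S}$ isometrically with $\R^N$, and write $\scr{K}^\perp$ for the orthogonal complement of $\scr{K}$ in $\scr{S}$. The function
\begin{equation}\label{U}
U(\xi)=V(y+\xi)=\tfrac14\|2R\xi+\phi(\xi)\|^2,\qquad \xi\in\scr{S},
\end{equation}
is a polynomial of degree at most four, whose Hessian at $0$ has kernel $\scr{K}$. The target is {\em rigid} if $0$ is an isolated zero of $U$, and {\em infinitesimally rigid} if $\scr{K}=0$.

We shall use the following facts about semialgebraic sets \cite{bcr}. They are preserved by projection and closure, and their dimension obeys the usual rules for images and fibers. The members of a semialgebraic family have a bounded number of components. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, a semialgebraic function of a small positive variable has a convergent expansion in rational powers, which may be differentiated term by term.

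By the last fact, for each rigid target there is a rational number $q\geq1$ such that $\min_{\|\xi\|=r}U(\xi)$ lies between two positive multiples of $r^{2q}$ for small $r$. This is the {\em order of rigidity} of \cite{ght}. It equals $1$ exactly when $\scr{K}=0$. If $\scr{K}\neq0$ and
\begin{equation}\label{second}
\phi(w)\notin\operatorname{im}R\quad\mbox{for all nonzero }w\in\scr{K},
\end{equation}
then the target is rigid of order $2$ \cite{cw,ght}. The hexagon mentioned above is of this type. Indeed the weights $2$ on its sides and $-1$ on its long diagonals annihilate $\operatorname{im}R$, so its nine edges are dependent. The same weights give $\phi(w)$ a positive sum unless $w$ is an affine image of $y$, and such a $w$ lies in $\ker R$ only if it lies in $\scr{T}(y)$.

\section{Undirected Formations}\label{uf}

We study the gradient law
$$\dot x_i=\sum_{j\in\scr{N}_i}(x_j-x_i)(\|x_j-x_i\|^2-d_{ij}^2),\qquad d_{ij}^2=\|y_i-y_j\|^2-\nu_{ij}.$$
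Here the constant $\nu_{ij}$ is agent $i$'s error on the edge joining it to agent $j$. We call $\nu\in\R^{2m}$ the {\em offset vector}. Its {\em mismatch} is the vector $\mu\in\R^m$ with entries
$$\mu_k=d_{i_kj_k}^2-d_{j_ki_k}^2=\nu_{j_ki_k}-\nu_{i_kj_k}.$$
The model of \cite{mou} is the case in which the heads have no offsets. In vector form we have the {\em overall system}
\begin{equation}\label{overall}
\dot x=-\nabla V(x)+L_\nu x,\qquad (L_\nu x)_i=\sum_{j\in\scr{N}_i}\nu_{ij}(x_j-x_i).
\end{equation}

A solution is a {\em uniform motion} if $\dot x_i=v+\Omega x_i$ for all $i$ and some constant twist $\zeta=(v,\Omega)$. Let $\omega$ be the angular velocity corresponding to $\Omega$. Put $\chi(\zeta)=\omega$ if $s=2$ and $\chi(\zeta)=v'\omega$ if $s=3$. We call the motion {\em proper} if $\chi(\zeta)\neq0$. Thus a proper uniform motion in the plane is a rotation about a fixed point at a constant nonzero angular speed. In space it is a screw motion whose angular speed and axial speed are both nonzero.

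Agent $i$ is {\em flat} if the vectors $y_j-y_i$, $j\in\scr{N}_i$, do not span $\R^s$. We say that the target has {\em spread} at least $\gamma>0$ if
\begin{equation}\label{spread}
\sum_{j\in\scr{N}_i}\big(v'(y_j-y_i)\big)^2\geq\gamma^2\|v\|^2\qquad\mbox{for all }i\mbox{ and all }v\in\R^s.
\end{equation}
Such a $\gamma$ exists exactly when no agent is flat. A flat agent can be displaced by itself without changing $\phi$ to first order. Hence an infinitesimally rigid target which spans $\R^s$ has no flat agents.

\begin{lemma}\label{force}
The orthogonal projection of $L_\nu y$ on $\ker R$ depends only on $\mu$. If the spread is at least $\gamma$, then $\nu\mapsto L_\nu y$ maps onto $\R^{sn}$, with all $sn$ singular values at least $\gamma$.
\end{lemma}

\pf{Lemma \ref{force}} For $u\in\R^{sn}$ we have $u'L_\nu y=\sum_i\sum_{j\in\scr{N}_i}\nu_{ij}u_i'(y_j-y_i)$. Thus by (\ref{spread}) the adjoint map sends $u$ to a vector of norm at least $\gamma\|u\|$. If $u\in\ker R$, then $u_i'(y_i-y_j)=u_j'(y_i-y_j)$ on every edge, so
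\begin{equation}\label{work}
u'L_\nu y=\sum_k\mu_k\,u_{i_k}'(y_{i_k}-y_{j_k}).
\end{equation}
This proves the first assertion. \eop

Since $\ker R=\scr{T}(y)\oplus\scr{K}$, this projection consists of a twist $\zeta_0(\mu)$ and a vector $b_0(\mu)\in\scr{K}$. The linear maps $\zeta_0$ and $b_0$ are onto when no agent is flat.

\medskip
\noindent{\bf Line and Ladder Examples:} Let $s=2$ and $a_1<a_2<a_3<a_4$. We describe both targets before normalization. The {\em line} consists of the points $(a_i,0)$, with all six edges. The {\em ladder} consists of this line, a second copy at the points $(a_i,1)$, the four vertical rungs, and the diagonal from $(a_1,0)$ to $(a_2,1)$. Every agent of the line is flat, and no agent of the ladder is.

In both cases a vector in $\ker R$ has a constant horizontal component along each row. Its vertical components form an arbitrary vector $h\in\R^4$, the same in each row. In the ladder, the diagonal determines the difference of the two horizontal constants. So $\dim\ker R=5$, and the vector lies in $\scr{T}(y)$ exactly when $h_i$ is an affine function of $a_i$. Let $\scr{H}\subset\R^4$ be the orthogonal complement of these affine vectors. Then projecting $h$ on $\scr{H}$ gives an isomorphism of $\scr{K}$ onto the plane $\scr{H}$.

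Suppose $w\in\scr{K}$ and $\phi(w)\in\operatorname{im}R$. Then $(h_i-h_j)^2=(a_i-a_j)(c_i-c_j)$ for some $c\in\R^4$. Hence for $i<j<k$,
$$\frac{(h_k-h_i)^2}{a_k-a_i}=\frac{(h_k-h_j)^2}{a_k-a_j}+\frac{(h_j-h_i)^2}{a_j-a_i}.$$
This is the case of equality in the Cauchy--Schwarz inequality, so $h$ is affine and $w=0$. Both targets therefore satisfy (\ref{second}) and are rigid of order $2$.

\section{Shape System}\label{shape}

The error system of \cite{mou} uses edge errors as coordinates for the shape, which requires $\scr{K}=0$. We work instead on a slice transverse to the orbit, as in \cite{marina}. Assume that $y$ spans $\R^s$ or that $s=2$. Then every $x$ close enough to $\mathfrak{G}y$ can be written uniquely and smoothly as
$$x=g(y+\xi),\qquad g\in\mathfrak{G},\quad\xi\in\scr{S},\quad\|\xi\|=\dist(x,\mathfrak{G}y).$$
The translation part of $g$ is the centroid of $x$. If $y$ spans, the rotation part is the orthogonal polar factor of $\sum_ix_iy_i'$. If $s=2$, its angle is the argument of $\sum_ix_i\bar y_i$ in complex notation.

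Put $p=y+\xi$, and let $\Pi(p)$ be the orthogonal projection on $\scr{T}(p)^\perp$. Since (\ref{overall}) is invariant under $\mathfrak{G}$, it takes the form
\begin{equation}\label{body}
\dot\xi+\zeta p=-\nabla V(p)+L_\nu p,
\end{equation}
where $\zeta=g^{-1}\dot g$ is a twist and $\zeta p\in\scr{T}(p)$ is the velocity it generates. Now $\Pi(p)\nabla V(p)=\nabla V(p)$ and $\Pi(y)\nabla V(p)=\nabla U(\xi)$. Applying $\Pi(y)\Pi(p)$ to (\ref{body}) thus yields the {\em shape system}
\begin{equation}\label{ss}
M(\xi)\dot\xi=-\nabla U(\xi)+f_\nu(\xi),
\end{equation}
where $M(\xi)=\Pi(y)\Pi(p)|_{\scr{S}}$ and $f_\nu(\xi)=\Pi(y)\Pi(p)L_\nu p$. Applying $I-\Pi(p)$ instead gives
\begin{equation}\label{twist}
\zeta p=(I-\Pi(p))(L_\nu p-\dot\xi),
\end{equation}
which determines $\zeta$ as a smooth function of $\xi$. Equilibria of (\ref{ss}) therefore correspond to uniform motions.

Both $M$ and $f_\nu$ are rational in $\xi$, and $f_\nu$ is linear in $\nu$. We write $B\nu=f_\nu(0)=\Pi(y)L_\nu y$; the component of $B\nu$ in $\scr{K}$ is $b_0(\mu)$. The matrix $M$ is symmetric, with $M\leq I$ and $M(0)=I$. Hence $M=I+O(\|\xi\|^2)$. Choose $r_0>0$ and $c_0$ so that these coordinates are valid on a neighborhood of the ball $\|\xi\|\leq r_0$, and so that on this ball
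\begin{equation}\label{bounds}
\tfrac12I\leq M\leq I,\qquad \|f_\nu\|\leq c_0\|\nu\|_\infty,\qquad\|Df_\nu\|\leq c_0\|\nu\|_\infty.
\end{equation}
If $y$ has no flat agents, we also require that $y+\xi$ have none. For each graph, the normalized targets with spread at least $\gamma$ form a compact set. For such targets, $r_0$ and $c_0$ can therefore be chosen to depend only on $n$ and $\gamma$.

The next two lemmas carry conclusions about (\ref{ss}) back to (\ref{overall}). They are proved in the appendix.

\begin{lemma}\label{lift}
If $\xi(t)$ tends to an equilibrium of (\ref{ss}) with error $O(e^{-\lambda t})$, $\lambda>0$, then $x(t)-\bar x(t)=O(e^{-\lambda t/2})$ for some uniform motion $\bar x$ corresponding to that equilibrium.
\end{lemma}

\begin{lemma}\label{null}
If no agent is flat, then for almost every $\nu\in\R^{2m}$, all uniform motions within distance $r_0$ of $\mathfrak{G}y$ are proper.
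\end{lemma}

\section{Perturbed Gradient Systems}\label{tilt}

In this section $U$ is {\em any} polynomial of degree at most four on $\R^N$. We write $H(\xi)$ for its Hessian and $\sigma(\xi)$ for the least singular value of $H(\xi)$. Let $\scr{B}$ be the ball $\|\xi\|\leq\delta$, and consider the system
\begin{equation}\label{gen}
M(\xi)\dot\xi=-\nabla U(\xi)+f(\xi).
\end{equation}
We assume that $M=M'$ and $f$ are smooth near $\scr{B}$, and that $\frac12I\leq M\leq I$ and $\|Df\|\leq\ell$ on $\scr{B}$, where $\ell>0$. For $\lambda>0$ define the compact set
$$\scr{E}(\delta,\lambda)=\{\nabla U(\xi):\ \xi\in\scr{B},\mbox{ and either }\|\xi\|=\delta\mbox{ or }\sigma(\xi)\leq\lambda\}.$$
Set $\kappa=137\cdot9^N$.

\begin{proposition}\label{conv}
Suppose that
\begin{equation}\label{hyp}
\lambda\geq\kappa\ell\qquad\mbox{and}\qquad\dist(f(0),\scr{E}(\delta,\lambda))>9\ell\delta.
\end{equation}
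Then the following statements hold.
\begin{enumerate}
\item System (\ref{gen}) has at most $3^N$ equilibria in $\scr{B}$. At each such equilibrium $\xi^*$, every eigenvalue of the Jacobian has real part exceeding $\lambda/2$ in absolute value, and some eigenvalue has modulus at most $2\sigma(\xi^*)+4N\ell$.
\item Each local minimizer of $U(\xi)-f(0)'\xi$ in the interior of $\scr{B}$ lies within $\ell\delta/\lambda$ of an exponentially stable equilibrium.
\item Every solution which remains in $\scr{B}$ converges to an equilibrium, with error $O(e^{-\lambda t/2})$.
\end{enumerate}
\end{proposition}

\pf{Proposition \ref{conv}} Let $\scr{D}$ be an open ball about $f(0)$ which has radius greater than $9\ell\delta$ and misses $\scr{E}(\delta,\lambda)$. The set $\{\xi\in\scr{B}:\nabla U(\xi)\in\scr{D}\}$ avoids the boundary of $\scr{B}$, and $\nabla U$ is a proper local diffeomorphism from this set to $\scr{D}$. It is therefore a covering map, possibly with empty domain. As $\scr{D}$ is convex, the set is the disjoint union of the images of inverse branches
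$$\psi_1,\ldots,\psi_r:\scr{D}\to\scr{B},$$
each with Lipschitz constant $1/\lambda$. By B\'ezout's bound on the number of nonsingular solutions of $N$ equations of degree at most three, $r\leq3^N$.

Each $f\circ\psi_i$ is a contraction of the closed ball of radius $\ell\delta$ about $f(0)$. Hence each branch carries exactly one equilibrium, which lies within $\ell\delta/\lambda$ of $\psi_i(f(0))$, and there are no others in $\scr{B}$. The Jacobian at an equilibrium $\xi^*$ is similar to $-\tilde H+\tilde F$, where $\tilde H=M^{-1/2}HM^{-1/2}$ and $\|\tilde F\|\leq2\ell$. The least singular value of $\tilde H$ lies between $\sigma(\xi^*)$ and $2\sigma(\xi^*)$, and $\sigma(\xi^*)>\lambda$. Because $\tilde H$ is symmetric, for $0\leq\tau\leq1$ the eigenvalues of $-\tilde H+\tau\tilde F$ lie in the discs of radius $2\ell$ about those of $-\tilde H$. By continuity, the number in each component of the union of these discs is independent of $\tau$. This proves statement 1. It also proves statement 2, since the signature of $H$ is constant on each branch.

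Now let $\xi(t)$ remain in $\scr{B}$, and let $\Gamma$ be its positive limit set. This set is compact, connected and invariant. Suppose that its diameter $\Delta\leq2\delta$ is positive. Pick $\xi_0\in\Gamma$ and define
$$b=f(\xi_0),\qquad W(\xi)=U(\xi)-b'\xi,\qquad\theta=\ell/\lambda.$$
The closed ball of radius $4\ell\Delta$ about $b$ lies in $\scr{D}$. Let $\scr{C}_i$ be its image under $\psi_i$, and let $\scr{C}=\bigcup_i\scr{C}_i$. Thus $\scr{C}$ is the set of points of $\scr{B}$ at which $\|\nabla W\|\leq4\ell\Delta$. Any two points of $\scr{C}_i$ are joined within $\scr{C}_i$ by a path of length at most $8\theta\Delta$. Consequently
\begin{equation}\label{small}
\operatorname{diam}\scr{C}_i\leq8\theta\Delta,\qquad\operatorname{diam}W(\scr{C}_i)\leq32\theta\ell\Delta^2.
\end{equation}

On $\Gamma$ we have $\dot\xi=M^{-1}(-\nabla W+f-b)$ and $\|f-b\|\leq\ell\Delta$. So on $\Gamma\setminus\scr{C}$,
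$$\dot W\leq-\|\nabla W\|^2+2\ell\Delta\|\nabla W\|\leq-\tfrac12\|\nabla W\|^2,\qquad\|\dot\xi\|\leq\tfrac52\|\nabla W\|.$$
It follows that
\begin{equation}\label{dec}
\dot W\leq-8\ell^2\Delta^2\quad\mbox{and}\quad\dot W\leq-\tfrac12\ell\Delta\|\dot\xi\|\qquad\mbox{on }\Gamma\setminus\scr{C}.
\end{equation}

We claim that every interior point $c$ of the interval $W(\Gamma)$ belongs to $W(\scr{C})$. Indeed $W(\xi(t))$ passes from below $c$ to above $c$ infinitely often. So there are arbitrarily large times at which $W=c$ and $\dot W\geq0$. In the limit we obtain a point of $\Gamma$ with the same two properties, and by (\ref{dec}) it lies in $\scr{C}$. The claim and (\ref{small}) show that $W(\Gamma)$ has length at most $32r\theta\ell\Delta^2$.

Consider now the solution starting at an arbitrary point of $\Gamma$. It stays in $\Gamma$, and by the first inequality in (\ref{dec}) it reaches $\scr{C}$. By the second, it has traveled a distance of at most $64r\theta\Delta$ when it first does so. Thus $\Gamma$ is covered by $r$ sets, each of diameter at most $(8+128r)\theta\Delta$. But $\Gamma$ is connected, so its projection on a suitable line is an interval of length $\Delta$. Therefore
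$$\Delta\leq136r^2\theta\Delta<\Delta,$$
which is impossible. Hence $\Gamma$ is a single equilibrium. The rate follows from statement 1 and the stable manifold theorem. \eop

The second condition in (\ref{hyp}) fails only for a small set of values of $f(0)$. It is important that the following bound on this set does not involve the coefficients of $U$.

\begin{proposition}\label{sard}
There is a constant $c_N$, depending only on $N$, such that for $0<\eta\leq\rho$,
$$\vol\{b\in[-\rho,\rho]^N:\ \dist(b,\scr{E}(\delta,\lambda))\leq\eta\}\leq c_N\rho^{N-1}(\lambda\delta+\eta).$$
\end{proposition}

\pf{Proposition \ref{sard}} Put $\scr{E}_0=\scr{E}(\delta,\lambda)\cap[-2\rho,2\rho]^N$. Let $\scr{X}$ be the set of $\xi\in\scr{B}$ with $\sigma(\xi)\leq\lambda$ and $\nabla U(\xi)\in[-2\rho,2\rho]^N$. The image under $\nabla U$ of the boundary of $\scr{B}$ has measure zero, so $\vol\scr{E}_0\leq\int_{\scr{X}}|\det H|$. Write $H^{ij}$ for the cofactors of $H$. On $\scr{X}$,
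$$|\det H|=\sigma\,\|\operatorname{adj}H\|\leq\lambda\sum_{i,j}|H^{ij}|.$$
Now $H^{ij}$ is the Jacobian determinant of the map obtained from $\nabla U$ by replacing its $i$th component with $\xi_j$. This map sends $\scr{X}$ into a box of volume $2\delta(4\rho)^{N-1}$, and it takes each value at no more than $3^{N-1}$ regular points. The area formula therefore gives
$$\vol\scr{E}_0\leq2N^2(12\rho)^{N-1}\lambda\delta.$$

For $j=1,\ldots,N$, let $\scr{E}_j$ be the sum of $\scr{E}_{j-1}$ and the segment $[-\eta,\eta]$ of the $j$th coordinate axis. These sets lie in $[-3\rho,3\rho]^N$, and $\scr{E}_N$ contains the set to be measured. They belong to semialgebraic families parametrized by $\delta,\lambda,\rho,\eta$ and the coefficients of $U$. So there is a number $c$, depending only on $N$, such that any line meets each of them in at most $c$ intervals. By Fubini's theorem, $\vol\scr{E}_j\leq\vol\scr{E}_{j-1}+2c\eta(6\rho)^{N-1}$. Summing over $j$ completes the proof. \eop

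\section{Analysis of the Overall System}\label{anal}

\subsection{Formations Which Keep Their Shape}

We begin with a result in which the target may be rigid or flexible, and the offsets may be of any size.

\begin{theorem}\label{T1}
For each $n$ and $\gamma>0$ there is a constant $C$ with the following property. Let $\{\mathbb{G},y\}$ be an $n$-agent target in $\R^2$ or $\R^3$, normalized as in \S\ref{GR}, with spread at least $\gamma$. Let $\beta$ and $\delta$ be positive, and let the $2m$ offsets be independent and uniform on $[-\beta,\beta]$. Then with probability at least $1-C\delta$, every solution of (\ref{overall}) which satisfies $\dist(x(t),\mathfrak{G}y)\leq\delta$ for all large $t$ converges exponentially fast to a proper uniform motion.
\end{theorem}

\pf{Theorem \ref{T1}} By enlarging $C$ we may assume that $\delta\leq\min\{r_0,1/9\}$. Put
$$\ell=\rho=c_0\beta,\qquad\lambda=\kappa\ell,\qquad\eta=9\ell\delta.$$
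By (\ref{bounds}), the shape system is of the form (\ref{gen}), and $f_\nu(0)=B\nu$ lies in $[-\rho,\rho]^N$. By Proposition \ref{sard}, condition (\ref{hyp}) holds unless $B\nu$ belongs to a fixed set of volume at most $c_N(\kappa+9)(c_0\beta)^N\delta$.

Lemma \ref{force} shows that the $N$ singular values of $B$ are at least $\gamma$. The cube $[-\beta,\beta]^{2m}$ has diameter $2\sqrt{2m}\,\beta$, so $B\nu$ has a density bounded by
$$(2\beta)^{-2m}\,\gamma^{-N}\,(2\sqrt{2m}\,\beta)^{2m-N}\leq(2m)^m(2\gamma\beta)^{-N}.$$
When the two bounds are multiplied, the powers of $\beta$ cancel. Thus (\ref{hyp}) fails with probability at most $C\delta$, where $C$ depends only on $n$ and $\gamma$. When it holds, Proposition \ref{conv} and Lemma \ref{lift} give exponential convergence to a uniform motion. By Lemma \ref{null}, all such motions are almost surely proper. \eop

\subsection{Rigid Formations}

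For a rigid target we need not assume that the solution stays close, and we can replace probability by an algebraic condition on the mismatch alone. The following theorem therefore applies in particular to the model of \cite{mou}.

\begin{theorem}\label{T2}
Let $\{\mathbb{G},y\}$ be a target in $\R^2$ or $\R^3$ which is rigid of order $q$ and has no flat agents. Put $\alpha=1/(2q-1)$. There are a radius $r_1>0$ and a nonzero polynomial $P$ on $\R^m$ with the following property. Let $\|\nu\|_\infty\leq1$, and suppose that the mismatch of $\nu$ satisfies $P(\mu)\neq0$. Then there are positive constants $c$, $C$ and $\epsilon_0$ such that, for the offsets $\epsilon\nu$ with $0<\epsilon<\epsilon_0$, the following statements hold.
\begin{enumerate}
\item For every solution of the overall system with $\dist(x(0),\mathfrak{G}y)\leq r_1$, there is a proper uniform motion $\bar x$ such that
$$x(t)-\bar x(t)=O\big(e^{-c\,\epsilon^{1-\alpha}t}\big)\qquad\mbox{as }t\to\infty.$$
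\item These motions have at most $3^N$ different shapes, each within distance $C\epsilon^\alpha$ of $\mathfrak{G}y$. In the plane, their angular velocities are
$$\omega=\epsilon\sum_k\mu_k\det[\,y_{j_k}\ \ y_{i_k}\,]+O(\epsilon^{1+\alpha}).$$
\item Suppose that $q>1$. After replacing $\nu$ by $-\nu$ if necessary, one of these shapes is an exponentially stable equilibrium $\xi^*$ of (\ref{ss}) with $\|\xi^*\|\geq c\epsilon^\alpha$, at which the Jacobian has an eigenvalue of modulus at most $C\epsilon^{1-\alpha}$.
\end{enumerate}
\end{theorem}

For the hexagon and the ladder, the distortion is thus of order $\epsilon^{1/3}$ and the convergence rate is of order $\epsilon^{2/3}$, while the angular speed remains of order $\epsilon$. For every $q$, the time constant is a vanishing fraction of one revolution as $\epsilon\to0$. Note also that the target need not be ``unaligned'' in the sense of \cite{mou}, where it was conjectured that this assumption is unnecessary.

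The proof uses two lemmas, in both of which the target is rigid of order $q$. The Bochnak--{\L}ojasiewicz inequality \cite{bl} states that an analytic function $U$ with $U(0)=0$ satisfies $\|\xi\|\,\|\nabla U\|\geq\frac12|U|$ near $0$. Hence there are $r_2\in(0,r_0]$ and $c_1>0$ such that for $\|\xi\|\leq r_2$,
\begin{equation}\label{loj}
2c_1\|\xi\|^{2q}\leq U(\xi)\leq2\|\xi\|\,\|\nabla U(\xi)\|,\qquad\mbox{and so}\qquad\|\xi\|\leq(\|\nabla U(\xi)\|/c_1)^\alpha.
\end{equation}

\begin{lemma}\label{trap}
There are positive constants $r_1$ and $c_2$ for which the following holds for all small $\epsilon$, with $\ell=c_0\epsilon$ and $\delta=c_2\epsilon^\alpha$. First, $\|\nabla U(\xi)\|>4\ell$ for $\delta\leq\|\xi\|\leq r_2$. Second, if all offsets are at most $\epsilon$ in absolute value, then every solution of (\ref{ss}) with $\|\xi(0)\|\leq r_1$ satisfies $\|\xi(t)\|<r_2$ for all $t\geq0$ and $\|\xi(t)\|\leq\delta$ for all large $t$.
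\end{lemma}

A proof can be found in the appendix. Next let $\scr{Z}$ be the set of $b\in\scr{S}$ for which there are sequences $\epsilon_l\downarrow0$ and $\xi_l\to0$ with
\begin{equation}\label{Z}
\nabla U(\xi_l)/\epsilon_l\to b,\qquad\sigma(\xi_l)/\epsilon_l^{1-\alpha}\to0.
\end{equation}

\begin{lemma}\label{bad}
There is a nonzero polynomial $P_0$ on $\scr{K}$ which vanishes on the orthogonal projection of $\scr{Z}$.
\end{lemma}

\pf{Lemma \ref{bad}} If $\scr{K}=0$, then $\scr{Z}$ is empty and we take $P_0=1$. Suppose that $\scr{K}\neq0$. Since $\alpha$ is rational, $\scr{Z}$ is semialgebraic. It is enough to show that $\scr{Z}$ has measure zero and that $\scr{Z}+\scr{K}^\perp=\scr{Z}$, for then its projection has measure zero in $\scr{K}$.

Fix $\rho\geq1$ and $\tau\in(0,1)$, and let $b\in\scr{Z}\cap[-\rho,\rho]^N$. By (\ref{loj}), the sequences in (\ref{Z}) eventually satisfy $\|\xi_l\|\leq c\epsilon_l^\alpha$, with $c$ independent of $b$ and $\tau$. Thus the inequality
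\begin{equation}\label{near}
\dist\big(\epsilon b,\ \scr{E}(c\epsilon^\alpha,\tau\epsilon^{1-\alpha})\big)\leq\tau\epsilon
\end{equation}
holds for arbitrarily small $\epsilon$. The set of $\epsilon$ for which it holds is semialgebraic, so it holds for {\em all} small $\epsilon$. On the other hand, for each fixed $\epsilon$, Proposition \ref{sard} shows that the points $b\in[-\rho,\rho]^N$ satisfying (\ref{near}) fill a volume of at most $c_N\rho^{N-1}(c+1)\tau$. By Fatou's lemma, the same bound holds for $\scr{Z}\cap[-\rho,\rho]^N$. Since $\tau$ and $\rho$ are arbitrary, $\scr{Z}$ has measure zero.

For the second property we use the coordinates of the splitting lemma \cite{gm}. Write $\xi=u+w$ with $u\in\scr{K}^\perp$ and $w\in\scr{K}$, and let $H_0>0$ be the restriction of $H(0)$ to $\scr{K}^\perp$. Near $0$, the equation $\partial U/\partial u=0$ has a smooth solution $u_*(w)=O(\|w\|^2)$. Taylor's formula gives
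$$U=U_0(w)+\tfrac12(u-u_*)'\hat H(\xi)(u-u_*),\qquad\hat H(0)=H_0.$$
Replace $u$ by $\tilde u=H_0^{-1/2}\hat H^{1/2}(u-u_*)$. This change of coordinates has derivative $I$ at $0$, and it turns $U$ into $U_0(w)+\frac12\tilde u'H_0\tilde u$.

The change multiplies the gradient by a matrix tending to $I$. It alters the Hessian by a congruence tending to $I$ and by a term of size $O(\|\nabla U\|)$. Along sequences satisfying the first condition in (\ref{Z}), this term is $O(\epsilon_l)=o(\epsilon_l^{1-\alpha})$. Thus (\ref{Z}) defines the same set $\scr{Z}$ in the new coordinates. But there the Hessian does not depend on $\tilde u$. Given $b_1\in\scr{K}^\perp$, adding $\epsilon_lH_0^{-1}b_1$ to $\tilde u_l$ replaces $b$ by $b+b_1$ and leaves $\sigma$ unchanged. \eop

\pf{Theorem \ref{T2}} Suppose first that $q>1$. Select semialgebraically a minimizer $\xi_r$ of $U$ on each small sphere $\|\xi\|=r$. Then $\xi_r/r$ has a limit $w_0$ as $r\to0$, and $w_0\in\scr{K}$ because $U(\xi_r)=o(r^2)$. Define
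$$P(\mu)=\chi(\zeta_0(\mu))\cdot P_0(b_0(\mu))\cdot P_0(-b_0(\mu))\cdot w_0'b_0(\mu).$$
If $q=1$, keep only the first factor. Since $\zeta_0$ and $b_0$ are onto, $P$ is not the zero polynomial.

Let $P(\mu)\neq0$ and put $b=B\nu$. By Lemma \ref{bad}, $b\notin\scr{Z}$. So there is a $\tau>0$ such that
$$\epsilon<\tau,\quad\|\xi\|<\tau,\quad\|\nabla U(\xi)-\epsilon b\|<\tau\epsilon\qquad\Longrightarrow\qquad\sigma(\xi)>\tau\epsilon^{1-\alpha}.$$
Take $r_1$, $\ell$ and $\delta$ from Lemma \ref{trap}, and set $\lambda=\tau\epsilon^{1-\alpha}$. We have $\|\epsilon b\|\leq\ell$, while $\|\nabla U\|>4\ell$ on the sphere $\|\xi\|=\delta$. Hence for small $\epsilon$,
$$\dist(\epsilon b,\scr{E}(\delta,\lambda))\geq\min\{\tau,3c_0\}\,\epsilon.$$
Since $\ell\delta=O(\epsilon^{1+\alpha})$ and $\ell/\lambda=O(\epsilon^\alpha)$, condition (\ref{hyp}) holds for all small $\epsilon$. Lemma \ref{trap}, Proposition \ref{conv} and Lemma \ref{lift} now give convergence to a uniform motion, together with the stated rate, the number of shapes and the bound on the distortion. By (\ref{twist}), the twist at each equilibrium is $\epsilon\zeta_0(\mu)+O(\epsilon^{1+\alpha})$. The motion is therefore proper for small $\epsilon$. The formula for $\omega$ follows by taking $u$ in (\ref{work}) to be the velocity of a unit rotation about the origin. This proves statements 1 and 2.

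Now let $q>1$, and choose the sign of $\nu$ so that $w_0'b>0$. We have $U(\xi_r)=O(r^{2q})$ and $2q\alpha=1+\alpha$. Taking $r$ to be a sufficiently small fixed multiple of $\epsilon^\alpha$, we obtain
$$U(\xi_r)-\epsilon b'\xi_r\leq-c_3\epsilon^{1+\alpha}$$
with $c_3>0$. Let $\hat\xi$ minimize $U(\xi)-\epsilon b'\xi$ on $\|\xi\|\leq r_2$. For small $\epsilon$ it is an interior point, so $\nabla U(\hat\xi)=\epsilon b$, and then $\|\hat\xi\|<\delta$ by Lemma \ref{trap}. Moreover $\|\hat\xi\|\geq c_3\epsilon^\alpha/\|b\|$ because $U\geq0$. Statement 2 of Proposition \ref{conv} provides an exponentially stable equilibrium within $\ell\delta/\lambda=O(\epsilon^{2\alpha})$ of $\hat\xi$.

Thus for all small $\epsilon$ there is an exponentially stable equilibrium $\xi^*(\epsilon)$ with $c\epsilon^\alpha\leq\|\xi^*\|\leq\delta$. We may select it semialgebraically. Its expansion then begins with the power $\epsilon^\alpha$, so $d\xi^*/d\epsilon$ has exact order $\epsilon^{\alpha-1}$. Differentiating $\nabla U(\xi^*)=\epsilon f_\nu(\xi^*)$ yields
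$$H(\xi^*)\frac{d\xi^*}{d\epsilon}=f_\nu(\xi^*)+\epsilon Df_\nu(\xi^*)\frac{d\xi^*}{d\epsilon}=O(1).$$
Hence $\sigma(\xi^*)=O(\epsilon^{1-\alpha})$, and statement 1 of Proposition \ref{conv} supplies the required eigenvalue. \eop

Theorem \ref{T2} remains true if exactly one agent is flat. Indeed the proof needs only that $y$ spans $\R^s$ and that $\zeta_0$ and $b_0$ are onto. A vector orthogonal to every $L_\nu y$ vanishes at all agents which are not flat. If it lies in $\scr{K}$, it is zero because its components sum to zero. If it lies in $\scr{T}(y)$, it is zero because those agents have an affine span of dimension at least $s-1$.

\subsection{Formations Which Oscillate}

For an infinitesimally rigid target, the shape converges under {\em every} sufficiently small mismatch \cite{mou}. We now show that this is false for rigid targets. In this subsection, an {\em oscillation} is a nonconstant, exponentially orbitally stable periodic solution of the shape system with offsets $\epsilon\nu$, whose norm is of order $\epsilon^{1/2}$ and whose period $T$ is of order $\epsilon^{-1}$.

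\begin{theorem}\label{T3}
The line and the ladder have the following properties.
\begin{enumerate}
\item For the line, there is a nonempty open set of offset vectors $\nu$ for which an oscillation exists for all small $\epsilon$. Along it, $x_i(t+T)=x_i(t)+v$ for all $i$ and $t$, with a fixed vector $v\neq0$.
\item For the ladder, which has no flat agents, there is an offset vector $\nu$ for which an oscillation exists for all small $\epsilon$. Moreover there is a $c>0$ such that, for each small $\delta$ and a suitable $\beta$, the event in Theorem \ref{T1} fails with probability at least $c\delta^2$.
\end{enumerate}
\end{theorem}

The proof depends on the following lemma, which is proved in the appendix.

\begin{lemma}\label{hopf}
Let $s=2$, let $\dim\scr{K}=2$, and let (\ref{second}) hold. Suppose that $L_{\nu^1}y=L_{\nu^2}y=0$. Suppose also that on $\scr{K}$ the bilinear form of $L_{\nu^1}$ is skew symmetric and nonzero, while that of $L_{\nu^2}$ is symmetric and positive definite. Then there are a linear combination $\nu^0$ of $\nu^1$ and $\nu^2$ and a number $c>0$ such that an oscillation exists whenever
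\begin{equation}\label{window}
0<\epsilon<c,\qquad\|\nu-\nu^0\|_\infty<c,\qquad\|b_0(\mu)\|\leq c\sqrt\epsilon.
\end{equation}
The bounds on its norm and period are uniform in $\nu$. Furthermore, there is a fixed annulus $\scr{A}=-\scr{A}$ in $\scr{K}\setminus\{0\}$ such that the oscillation is the only periodic orbit near $0$ whose projection on $\scr{K}$ lies in $\sqrt\epsilon\,\scr{A}$.
\end{lemma}

\pf{Theorem \ref{T3}} Each row of agents is a complete graph. So we can choose offsets within a row for which $L_\nu$ acts on each coordinate as any prescribed $4\times4$ matrix with zero row sums. Let $h^1,h^2$ be an orthonormal basis of $\scr{H}$, and put
$$\Lambda_1=h^1(h^2)'-h^2(h^1)',\qquad\Lambda_2=h^1(h^1)'+h^2(h^2)'.$$
Define $\nu^i$ by using $\Lambda_i$ in each row, with zero offsets on the rungs and the diagonal. Since $\Lambda_i$ annihilates affine vectors, $L_{\nu^i}y=0$. If $w,\tilde w\in\scr{K}$ have vertical components $h,\tilde h$, then $w'L_{\nu^i}\tilde w$ equals $h'\Lambda_i\tilde h$ times the number of rows. Lemma \ref{hopf} thus applies to both targets.

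For the ladder, $\nu=\nu^0$ satisfies (\ref{window}) for all small $\epsilon$. Since $b_0$ has rank two, the set of all $\nu$ satisfying (\ref{window}) has volume at least a constant multiple of $\epsilon$. Put $\beta=(\|\nu^0\|_\infty+c)\epsilon$. Then random offsets in $[-\beta,\beta]$ produce an oscillation with probability at least a constant multiple of $\epsilon$. The oscillation stays within $\delta$ of the target if $\epsilon$ is a small enough fixed multiple of $\delta^2$. This proves statement 2.

For the line, $L_\nu y$ is horizontal and $\scr{K}$ is vertical, so $b_0=0$. Hence (\ref{window}) holds on a fixed open set of vectors $\nu$. Remove from this set the hyperplane on which $v_0=\frac14\sum_i(L_\nu y)_i$ vanishes. Reflection in the horizontal axis is a symmetry of the shape system and acts as $-I$ on $\scr{K}$. By uniqueness it maps the oscillation to itself. It fixes no point of the oscillation, so it acts as a shift by half a period. Since reflection reverses the angular velocity, the rotation part of $g(t)$ has period $T$. Therefore $x(t+T)$ is the translate of $x(t)$ by a fixed vector $v$.

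By (\ref{twist}) and (\ref{work}), the angular velocity is $O(\epsilon\|\xi\|)+O(\|\xi\|\,\|\dot\xi\|)$. Here we have used that $y$ is collinear and that $\dot\xi\in\scr{S}$. The rescaled equation (\ref{scaled}) of the appendix shows that the oscillation has length $O(\sqrt\epsilon)$. So the rotation part of $g$ varies by only $O(\sqrt\epsilon)$ over a period. In the frame $g(0)$, the centroid therefore has velocity $\frac\epsilon4\sum_i(L_\nu x)_i=\epsilon v_0+O(\epsilon^{3/2})$. Thus $v\neq0$ for small $\epsilon$. \eop

\section{Concluding Remarks}

We have shown that, in the absence of flat agents, the uniform motion caused by a generic small mismatch is a consequence of rigidity alone. Infinitesimal rigidity decides how large the distortion is and how quickly it is reached, and it also rules out the exceptional mismatches under which the shape oscillates.

Three limitations should be noted. First, the constant obtained in Theorem \ref{T1} grows at least exponentially with $n$, and we have not tried to optimize it. Second, Theorems \ref{T1} and \ref{T3} place the best possible power of $\delta$ between $1$ and $2$, but do not determine it. We conjecture that it is $2$. Third, Theorem \ref{T2} holds with one flat agent and fails for the line, which has four. We do not know whether it holds for every rigid planar target which is not collinear.

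\section{Appendix}

\pf{Lemma \ref{lift}} Represent group elements and twists by $(s+1)\times(s+1)$ matrices, so that $\dot g=g\zeta(\xi)$. Let $\xi^*$ be the equilibrium, and put $\zeta^*=\zeta(\xi^*)$ and $\tilde g=ge^{-t\zeta^*}$. Then
$$\dot{\tilde g}=\tilde g\,e^{t\zeta^*}(\zeta(\xi)-\zeta^*)e^{-t\zeta^*}.$$
The matrices $e^{\pm t\zeta^*}$ grow at most linearly, so the coefficient of $\tilde g$ is $O(t^2e^{-\lambda t})$. By Gronwall's inequality $\tilde g$ is bounded. It therefore tends to some $g_\infty\in\mathfrak{G}$ with error $O(t^2e^{-\lambda t})$. The uniform motion $\bar x(t)=g_\infty e^{t\zeta^*}(y+\xi^*)$ then satisfies $x-\bar x=O(t^3e^{-\lambda t})$. \eop

\pf{Lemma \ref{null}} The pairs $(\xi,\zeta)$ with $\|\xi\|\leq r_0$ and $\chi(\zeta)=0$ form a semialgebraic set of dimension $sn-1$. Such a pair describes a uniform motion exactly when $L_\nu p=\nabla V(p)+\zeta p$. Since $p$ has no flat agents, the argument of Lemma \ref{force} shows that this equation confines $\nu$ to an affine subspace of dimension $2m-sn$. The union of these subspaces has dimension at most $2m-1$. \eop

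\pf{Lemma \ref{trap}} We work in the ball $\|\xi\|\leq r_2$. Where $\|\nabla U\|\leq4\ell$, (\ref{loj}) gives $\|\xi\|\leq c_4\epsilon^\alpha$ and $U\leq c_4\epsilon^{1+\alpha}$ for a constant $c_4$. Everywhere else, (\ref{bounds}) gives
$$\dot U\leq-\|\nabla U\|^2+2\ell\|\nabla U\|\leq-8\ell^2.$$
Choose $r_1<r_2$ so that the maximum of $U$ on $\|\xi\|\leq r_1$ is less than its minimum on $\|\xi\|=r_2$. For small $\epsilon$, a solution starting in the smaller ball never reaches the larger sphere, and it eventually enters and remains in the set where $U\leq c_4\epsilon^{1+\alpha}$. Since $1+\alpha=2q\alpha$, (\ref{loj}) shows that $\|\xi\|=O(\epsilon^\alpha)$ on this set. Any sufficiently large $c_2$ therefore has both of the required properties. \eop

\pf{Lemma \ref{hopf}} Write $\xi=u+w$ with $u\in\scr{K}^\perp$ and $w\in\scr{K}$, and regard the offset vector $\nu$ as a small parameter. Give $w$ weight one, give $u$ and $\nu$ weight two, and write $O_k$ for terms of weighted order at least $k$. By (\ref{U}), $U=U_4+O_5$, where $U_4=\frac14\|2Ru+\phi(w)\|^2$. Since $M=I+O_2$, the shape system reads
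\begin{align*}
\dot u&=-\nabla_uU_4+B\nu-b_0(\mu)+O_3,\\
\dot w&=b_0(\mu)-\nabla_wU_4+\Pi_{\scr{K}}Df_\nu(0)w+O_4,
\end{align*}
where $\Pi_{\scr{K}}$ is the orthogonal projection on $\scr{K}$.

By the center manifold theorem with parameters \cite{gh}, there is a locally invariant, exponentially attracting graph $u=G(w,\nu)$. It may be taken to have any prescribed finite smoothness, and it contains all periodic orbits near $0$. On this graph $G=O_2$ and $\dot u=D_wG\,\dot w=O_3$. The first equation therefore shows that, up to $O_3$, $G$ is the minimizer of $U_4(\cdot,w)$ plus a linear function of $B\nu$. Substituting in the second equation, we find that
$$\dot w=b_0(\mu)+A(\nu)w-\nabla Q(w)+O_4,\qquad Q(w)=\tfrac14\dist(\phi(w),\operatorname{im}R)^2.$$
Here $A(\nu)$ is linear in $\nu$. If $L_\nu y=0$, then $B\nu=0$ and $Df_\nu(0)=\Pi(y)L_\nu$, so $A(\nu)=\Pi_{\scr{K}}L_\nu|_{\scr{K}}$. By (\ref{second}), the quartic form $Q$ is positive definite.

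Now replace $\nu$ by $\epsilon\nu$, and put $w=\sqrt\epsilon\,z$ and $\tau=\epsilon t$. Then
\begin{equation}\label{scaled}
\frac{dz}{d\tau}=\epsilon^{-1/2}b_0(\mu)+A(\nu)z-\nabla Q(z)+O(\sqrt\epsilon),
\end{equation}
where the error bound holds in the $C^1$ norm on bounded sets.

Take $\nu^0=\nu^1+\theta\nu^2$ with $\theta>0$, and consider first the equation $dz/d\tau=A(\nu^0)z-\nabla Q(z)$. With $z=\sqrt\theta\,\tilde z$ it becomes
$$\frac{d\tilde z}{d\tau}=A(\nu^1)\tilde z+\theta\big(A(\nu^2)\tilde z-\nabla Q(\tilde z)\big).$$
The first term generates a rotation at nonzero speed. Averaging the radial component over this rotation gives
$$\frac{dr}{d\tau}=\theta\Big(\tfrac12\operatorname{tr}A(\nu^2)\,r-4\bar Qr^3\Big),$$
where $\bar Q>0$ is the mean of $Q$ on the unit circle. This equation has exactly one positive equilibrium, and it is exponentially stable. By the averaging theorem \cite{gh}, for a small fixed $\theta$ there is a hyperbolic attracting cycle near the corresponding circle, and it is the only cycle there. As the equation is odd, this cycle is symmetric about $0$.

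The cycle persists under perturbations which are small in the $C^1$ norm, and it remains the only cycle in a fixed symmetric annulus $\scr{A}$. For small $c$, condition (\ref{window}) makes (\ref{scaled}) such a perturbation. Since the center manifold attracts exponentially, the resulting cycle is an oscillation of the shape system. \eop

\end{document}
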